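\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}

\title{\LARGE\bf Covert Misguidance of Nonlinear Vehicles with Fading Memory:\\ Exact Error Exponents and Rigidity of the Open-Loop Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka, Sawada, Watanabe and Iwamoto introduced a game in which an attacker must make a vehicle unsafe with a prescribed probability, while a detector tests for the attack under a false alarm constraint. They solved it for a scalar integrator. We treat nonlinear vehicles of any dimension with fading memory, under bounded open-loop attacks on a disturbance channel that the detector observes. The vehicle is unsafe when its accumulated damage exceeds a threshold. For every threshold strictly between the nominal and the maximal damage rates, we determine the logarithm of the minimax miss probability over horizon $T$ up to $o(\sqrt T)$. We then prove that the relative entropy rate of the least-energy attack is the correct first-order exponent if and only if a constant bias satisfies an explicit inequality. In every other case the game has no pure saddle point for large $T$, and the attacker needs exponentially many signals to attain the exponent.
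\end{abstract}

\section{Introduction}
A spoofed navigation signal can move a ship off course while imitating wind and current \cite{bhatti}. The operator who monitors the ship does not know which signal will be used, so a single test must work against every signal that would cause harm. Tanaka et al.\ \cite{tanaka} expressed this as a zero-sum game whose payoff is the miss probability. For the model $dx=\theta\,dt+dw$, they proved that a constant bias and a terminal threshold test form the unique saddle point. They also related the first-order and second-order exponents of its value to the relative entropy and its variance. They asked for extensions to nonlinear and high-dimensional vehicles, to other measures of damage, and to finer analysis of the value of such games.

Much of the control literature measures stealthiness by the relative entropy of an individual attack \cite{bai,guo}. This measure is justified by a test that is designed for that attack. Continuous-time attack synthesis with relative entropy or likelihood penalties is developed in \cite{patil,zhou}. These works do not determine the miss probability against an unknown attack.

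In information theory, the second-order exponent for simple i.i.d.\ hypotheses is due to Strassen \cite{strassen}. First-order exponents are known for broad classes of composite hypotheses \cite{bhlp,lami}. Closest to our method is the work of Fang, Fawzi and Fawzi \cite{fff}. They obtain an $O(n^{2/3}\log n)$ remainder for permutation-invariant families of quantum states which, along with their polar sets, are closed under tensor products. The attacks in our game are coupled across time by the dynamics and by a chance constraint, and the least favorable mixture is not known explicitly.

For bounded open-loop attacks on vehicles with fading memory (Assumption~\ref{as}), our contributions are as follows.
\begin{enumerate}
\item We find the coefficients of $T$ and $\sqrt T$ in the logarithm of the minimax value, with matching strategies for both players. The coefficients are defined by limits of finite-horizon convex programs. We assume neither uniqueness of the optimal attack nor differentiability of the exponent.
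\item We characterize when the minimax and max-min first-order exponents agree. This happens only when a constant bias and a terminal linear test are first-order optimal. Otherwise the relative entropy of individual attacks overstates the performance of every detector by a factor exponential in $T$.
\item For a heading model, we find the exact threshold between these two regimes. For linear vehicles with quadratic damage, we compute the first-order exponent in the limit of large attack amplitude. Its ratio to the relative entropy rate can be arbitrarily small.
\end{enumerate}

\subsubsection*{Notation}
$\Phi$ is the standard normal distribution function, $\rho_p$ is the Wasserstein distance of order $p$, and $*$ is convolution. The $L^2$ norm of a signal is $\|\theta\|$. The concatenation of two signals is $\theta\theta'$, and $\theta_I$ is the restriction of $\theta$ to an interval $I$. Horizons and endpoints of intervals are integers unless stated otherwise. Constants $C$ may change between occurrences and never depend on $T$ or $\theta$. The symbols $o_P$ and $O_P$ refer to the no-attack law.

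\section{Problem formulation}
Let $U\subset\R^m$ be compact with $0\in U$, and put $M=\max_{u\in U}|u|$. An attack is an element of the set $\Theta_T$ of Borel functions $\theta:[0,T]\to U$. The disturbance $z$ and the state $x\in\R^n$ obey
\begin{equation}
dz=\theta(t)\,dt+dw,\qquad dx=f(x)\,dt+g(x)\,dz,\qquad z(0)=0,\quad x(0)=x_0,
\end{equation}
where $w$ is a standard Brownian motion. We assume that there is a unique strong solution. The detector observes $z$, which is equivalent to observing $x$ when $g$ has full column rank. Let $P_\theta$ be the law of $z$, with expectation $\E_\theta$. Then
\[
L_\theta:=\frac{dP_\theta}{dP_0}=\exp\Big\{\int\theta^\top dz-\tfrac12\|\theta\|^2\Big\}.
\]
For a finitely supported distribution $\pi$ on attacks, we write $L_\pi=\sum_\theta\pi(\theta)L_\theta$.

Given a function $h$ and a vector $b$, the damage is
\[
X_T=\int_0^T h(x(t))\,dt+b^\top z(T).
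\]
For instance, $h$ can be a cross-track velocity or a tracking cost. Let $\nu_\theta$, $J(\theta)$ and $W(\theta)$ be the law, mean and variance of the damage under $\theta$. For a signal on another interval, they refer to a vehicle started from $x_0$ at the left endpoint. We assume throughout that restarting the vehicle has a bounded effect on the damage.

\begin{assumption}[Fading memory]\label{as}
There is $K<\infty$ such that $\E_\theta X_t^4\le K^4$ for all real $t\le1$ and all $\theta$, and
$\rho_4(\nu_{\theta\theta'},\nu_\theta*\nu_{\theta'})\le K$ for all attacks $\theta,\theta'$ of arbitrary real lengths.
\end{assumption}

The model of \cite{tanaka} is the case $h=0$, $b=1$. The assumption also holds when $g$ is constant, $\nabla h$ grows polynomially, and $f$ is locally Lipschitz with
\[
(x-x')^\top\Pi\,(f(x)-f(x'))\le-|x-x'|^2\quad\text{for some }\Pi\succ0 .
\]
Indeed, all moments of $x(t)$ are then bounded uniformly in $t$ and $\theta$. A copy restarted at time $s$ and driven by the same $z$ is independent of the past. At time $s+t$ it lies within $Ce^{-t/C}|x(s)-x_0|$ of the original.

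The vehicle is unsafe if $X_T>Td$. An attack is \emph{feasible} if $\gamma(\theta):=P_\theta(X_T>Td)\ge c$. A test $\phi(z)\in\{0,1\}$ is \emph{admissible} if $\alpha(\phi):=P_0(\phi=1)\le\epsilon$. With $\beta(\theta,\phi)=P_\theta(\phi=0)$, the upper and lower values of the game are
\begin{equation}
p_T^*=\inf_{\alpha(\phi)\le\epsilon}\ \sup_{\gamma(\theta)\ge c}\beta(\theta,\phi),\qquad
\underline p_T=\sup_{\gamma(\theta)\ge c}\ \inf_{\alpha(\phi)\le\epsilon}\beta(\theta,\phi).
\end{equation}

Since $J$ is additive up to $K$, the limits
\[
j(u)=\lim_{T\to\infty}\frac{J(u_{[0,T]})}T\quad(u\in U),\qquad d_0=j(0),\qquad d_1=\lim_{T\to\infty}\sup_{\theta\in\Theta_T}\frac{J(\theta)}T
\]
exist, with errors at most $K/T$. Here $u_{[0,T]}$ is the constant signal. We fix
\[
d_0<d<d_1,\qquad 0<\epsilon<1,\qquad \tfrac12\le c<1,\qquad q:=\Phi^{-1}(c)\ge0 .
\]
Against a known nonzero $\theta$, the Neyman--Pearson test misses with probability $\Phi(\Phi^{-1}(1-\epsilon)-\|\theta\|)$. Hence the exponent of the lower value is the smallest relative entropy rate of a feasible attack:
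\begin{equation}
\bar D(d):=\liminf_{T\to\infty}\frac{-\log\underline p_T}{T}=\liminf_{T\to\infty}\ \inf_{\gamma(\theta)\ge c}\frac{\|\theta\|^2}{2T}.
\end{equation}

\section{Preliminaries}
\subsection{Reverse information projection}
A \emph{weight} on an interval $I$ is a function $\psi$ from attacks on $I$ to $[-\infty,\infty)$ that is bounded above and not identically $-\infty$. Let $\mathcal C[\psi]$ be the closure in $L^2(P_0)$ of the finite convex combinations of the variables $e^{\psi(\theta)}L_\theta$ with $\psi(\theta)>-\infty$. Part (a) below is the numeraire property of the reverse information projection \cite{lrr}; a related duality appears in \cite{ck}. We include the short proof for our setting.

\begin{lemma}\label{lem:proj}
The functional $\E_0\log Z$ has a unique maximizer $e^{S[\psi]}$ in $\mathcal C[\psi]$, and the following hold.

(a) $\E_\theta e^{-S[\psi]}\le e^{-\psi(\theta)}$ for all $\theta$.

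(b) If a statistic $Y$ satisfies $\E_\theta e^{-Y}\le e^{k-\psi(\theta)}$ for all $\theta$, then $\E_0e^{S[\psi]-Y}\le e^k$. In particular, $\psi\le\psi'+k$ implies $\E_0e^{S[\psi]-S[\psi']}\le e^k$.

(c) If $I$ is split into $I',I''$ and $\psi(\theta)=\psi'(\theta_{I'})+\psi''(\theta_{I''})$, then $S[\psi]=S[\psi']+S[\psi'']$, with independent summands.

(d) $S[\psi]$ is an $L^2(P_0)$ limit of logarithms of finite combinations. Both these logarithms and $S[\psi]$ satisfy $\E_0e^{r(S-\E_0S)}\le e^{r^2M^2|I|/2}$ for all $r\in\R$.
\end{lemma}
\begin{proof}
The set $\mathcal C[\psi]$ is convex and weakly compact. The functional is strictly concave where finite. It is upper semicontinuous by Fatou's lemma applied to $Z-\log Z$, and hence weakly upper semicontinuous. So there is a unique maximizer $Z$, and $Z>0$.

For $Z'\in\mathcal C[\psi]$, the variable $p^{-1}\log(1-p+pZ'/Z)$ has nonpositive mean and increases to $Z'/Z-1$ as $p\downarrow0$. This gives (a). In (b), the inequality $\E_0[Z'e^{-Y}]\le e^k$ holds for finite combinations $Z'$ and passes to the closure by Fatou's lemma.

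In (c), the variable $e^{S[\psi']+S[\psi'']}$ belongs to $\mathcal C[\psi]$, and its logarithm satisfies (a), by independence of increments. It is therefore the maximizer, by (b) and Jensen's inequality.

The logarithm of a finite combination is an $M\sqrt{|I|}$-Lipschitz function of finitely many independent standard normals. Gaussian concentration gives the bound in (d) for it. A sequence of these logarithms converges to $S[\psi]$ in probability. By concentration, their means and then their exponential moments are bounded, which proves the rest of (d).
\end{proof}

\subsection{Almost additive laws}
We will apply the next lemma to the damage and to the test statistic. Dyadic arguments of this kind are standard; see, e.g., \cite{ass}.

\begin{lemma}\label{lem:clt}
Let $\xi_I$, $I\subset[0,T]$, be centered laws on $\R$. Suppose that $\xi_I$ has $L^4$ norm at most $A$ when $|I|=1$, and that $\rho_4(\xi_I,\xi_{I'}*\xi_{I''})\le A$ for every split of every $I$. Then every partition of $I$ into $k$ intervals satisfies
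\begin{equation}\label{eq:blocks}
\rho_4(\xi_I,\xi_{I_1}*\cdots*\xi_{I_k})\le5A\sqrt k .
\end{equation}
The $L^4$ norm of $\xi_I$ is at most $7A\sqrt{|I|}$. The $\rho_1$ distance from $\xi_{[0,T]}$ to the centered normal law with the same variance is at most $CAT^{5/12}$.
\end{lemma}
\begin{proof}
A sum of $N$ independent centered variables of $L^4$ norm at most $A$ has norm at most $3^{1/4}A\sqrt N$. Reach the partition in $\lceil\log_2k\rceil$ rounds of halving. Round $i=0,1,\dots$ has at most $2^i$ splits, which we couple independently. Summing $3^{1/4}A2^{i/2}$ gives \eqref{eq:blocks}. The partition into unit intervals gives the moment bound.

Now use at most $\lceil\sqrt T\rceil$ intervals of length at most $\lceil\sqrt T\rceil$. Let $s^2$ be the sum of their variances, and let $B\le CA^3T^{5/4}$ be the sum of their third absolute moments. The mean central limit theorem \cite{goldstein} bounds the $\rho_1$ distance from the convolution to $\mathcal N(0,s^2)$ by $B/s^2$. This distance is also at most $2s$, so it is at most $CB^{1/3}$. By \eqref{eq:blocks}, the convolution and its standard deviation are within $CAT^{1/4}$ of $\xi_{[0,T]}$ and its standard deviation.
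\end{proof}

The centered laws $\nu_{\theta_I}$ satisfy the hypotheses with $A=2K$. Thus there is a constant $\bar v$ such that, for attacks of total length at most $T$,
\begin{equation}\label{eq:JW}
W(\theta)\le\bar vT,\qquad |J(\theta\theta')-J(\theta)-J(\theta')|\le K,\qquad |W(\theta\theta')-W(\theta)-W(\theta')|\le C\sqrt T .
\end{equation}
Moreover, $X_T$ can be coupled with an $\mathcal N(J,W)$ variable so that they differ by more than $T^{11/24}$ with probability at most $CT^{-1/24}$. Since $W\le\bar vT$, a suitable $e_T=CT^{11/24}$ gives, for large $T$ and all $\theta\in\Theta_T$,
\begin{equation}\label{eq:chance}
J(\theta)-q\sqrt{W(\theta)}\ge Td+e_T\ \Longrightarrow\ \gamma(\theta)\ge c\ \Longrightarrow\ J(\theta)-q\sqrt{W(\theta)}\ge Td-e_T .
\end{equation}

\subsection{The constants of the game}
For $\lambda,\kappa\ge0$, let $S_I(\lambda,\kappa)=S[\lambda J-\kappa W]$ on the interval $I$. We write $S_T$ when $I=[0,T]$, and omit $\kappa$ when it is zero. The mean of this statistic is the value of a convex program over finitely supported distributions:
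\[
\Lambda_T(\lambda,\kappa):=\E_0S_T(\lambda,\kappa)=\sup_\pi\E_0\log\sum_\theta\pi(\theta)e^{\lambda J(\theta)-\kappa W(\theta)}L_\theta .
\]
Lemma~\ref{lem:proj}(b),(c) and \eqref{eq:JW} show that the statistic is almost additive as a random variable:
\begin{equation}\label{eq:key}
\E_0\exp\{\pm(S_I-S_{I'}-S_{I''})\}\le\exp\{\lambda K+C\kappa\sqrt{|I|}\}.
\end{equation}
The use of both a convex set and its polar to bound additivity from the two sides appears, for divergences, in \cite{fff}.

Jensen's inequality and repeated halving give $|\Lambda_{kT}-k\Lambda_T|\le Ck(\lambda+\kappa\sqrt T)$. Comparing $T$ and $T'$ through $TT'$ shows that $\Lambda=\lim\Lambda_T/T$ exists, with
\begin{equation}\label{eq:rate}
|\Lambda_T(\lambda,\kappa)-T\Lambda(\lambda,\kappa)|\le C(\lambda+\kappa\sqrt T),\qquad |\Lambda_T(\lambda)-T\Lambda(\lambda)|\le\lambda K .
\end{equation}
The function $\Lambda$ is convex and Lipschitz. It satisfies $\Lambda(0)=0$, $\Lambda(\lambda)\ge\lambda d_1-M^2/2$, and $\Lambda(\lambda,\kappa)\ge\Lambda(\lambda)-\kappa\bar v$.

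By \eqref{eq:key} and Lemma~\ref{lem:proj}(d), Lemma~\ref{lem:clt} applies to the centered $S_I(\lambda)$. Their standard deviations $s_T$ thus satisfy $|s_{kT}-\sqrt k\,s_T|\le C\sqrt k$. Consequently there is $V(\lambda)\ge0$ such that
\begin{equation}\label{eq:V}
\big|s_T-\sqrt{TV(\lambda)}\big|\le C,\qquad \frac{S_T(\lambda)-T\Lambda(\lambda)}{\sqrt T}\Rightarrow\mathcal N(0,V(\lambda))\quad\text{under }P_0 .
\end{equation}
We define
\begin{gather}
D(d)=\sup_{\lambda\ge0}\{\lambda d-\Lambda(\lambda)\},\qquad \lambda_*=D'(d+),\qquad V=V(\lambda_*),\\
\sigma^2=\min\{v\ge0:\ \Lambda(\lambda,\kappa)\ge\lambda d-\kappa v-D(d)\ \text{for all }\lambda,\kappa\ge0\}.\label{eq:sigma}
\end{gather}
The set in \eqref{eq:sigma} is closed and contains $\bar v$. One may read $\sigma^2$ as the smallest damage variance rate compatible with a first-order optimal attack.

We have $D(d)>0$. To see this, take $\ell$ with $J(0_{[0,\ell]})+2+K<\ell d$. Truncate $X_\ell$ at $\pm B$ to obtain $Y$ with $|\E_\theta Y-J(\theta)|\le1$ on $\Theta_\ell$. Hoeffding's lemma gives $\E_\theta e^{-\lambda Y}\le e^{-\lambda J(\theta)+\lambda+\lambda^2B^2/2}$. By Lemma~\ref{lem:proj}(b) and \eqref{eq:rate},
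\[
\ell\Lambda(\lambda)\le\lambda\big(J(0_{[0,\ell]})+2+K\big)+\lambda^2B^2/2<\lambda\ell d
\]
for small $\lambda>0$. It follows that the maximizers of $\lambda d-\Lambda(\lambda)$ form a compact interval $\mathcal K=[D'(d-),\lambda_*]\subset(0,\infty)$.

\section{Main Results}
\begin{theorem}\label{thm:value}
Let $U$ be compact with $0\in U$, and let Assumption~\ref{as} hold. For $d_0<d<d_1$, $0<\epsilon<1$ and $\frac12\le c<1$, as $T\to\infty$ through the integers,
\begin{equation}\label{eq:main}
-\log p_T^*=TD(d)+\sqrt T\Big(\sqrt V\,\Phi^{-1}(\epsilon)+\lambda_*\sigma\,\Phi^{-1}(c)\Big)+o(\sqrt T),
\end{equation}
and $0<V\le2D(d)$. The attacker can secure this value, to the same accuracy, by drawing a feasible attack from a finitely supported distribution that is known to the detector.
\end{theorem}

\begin{theorem}\label{thm:rigid}
Under the same hypotheses, $D(d)\le\bar D(d)$. Equality holds if and only if there are $u\in U$ with $j(u)\ge d$, and constants $\lambda,C\ge0$, such that
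\begin{equation}\label{eq:support}
\lambda\big(J(\theta)-Td\big)\le\int_0^Tu^\top(\theta(t)-u)\,dt+C\qquad\text{for all }T\text{ and }\theta\in\Theta_T .
\end{equation}
In that case $D(d)=|u|^2/2$, and the test that alarms when $u^\top z(T)>|u|\sqrt T\,\Phi^{-1}(1-\epsilon)$ attains this exponent.

Otherwise there is no pure saddle point for any sufficiently large $T$. Moreover, if sets of feasible attacks force a worst-case miss probability of at least $e^{-TD(d)-o(T)}$ on every admissible test, then their cardinalities are at least
\[
\exp\Big\{T\Big(\sqrt{\bar D(d)}-\sqrt{D(d)}\Big)^2-o(T)\Big\}.
\]
\end{theorem}

\begin{remark}
For the integrator with $U=[-M,M]$ and $0<d<M$, we have $D=d^2/2$, $\lambda_*=d$, $V=d^2$ and $\sigma=1$. Then \eqref{eq:main} is the expansion of the value $\Phi(\Phi^{-1}(1-\epsilon)-\Phi^{-1}(c)-\sqrt Td)$ found in \cite{tanaka}. The integrator has the largest $V$ possible for its first-order exponent.
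\end{remark}

\begin{remark}
Suppose that $U=-U$ and $J(-\theta)=J(\theta)$, as for a symmetric vehicle with a quadratic tracking cost. Substituting $\theta\equiv-u$ in \eqref{eq:support} forces $u=0$, which contradicts $D(d)>0$. Such a vehicle has a duality gap at every $d\in(d_0,d_1)$.
\end{remark}

The detector will use the statistic $S_T(\lambda_*)$, analyzed in Subsections~\ref{sec:fluct} and \ref{sec:det}. The attacker cannot simply use the mixture behind this statistic, since its signals need not be feasible. Subsections~\ref{sec:splice} and \ref{sec:att} enforce the constraint at a cost of $o(\sqrt T)$, by exchanging the tails of pairs of attacks. Subsection~\ref{sec:pure} proves Theorem~\ref{thm:rigid}. Below, $D=D(d)$ and
\[
G_T=S_T(\lambda_*)-\Lambda_T(\lambda_*).
\]

\subsection{Fluctuations of the test statistic}\label{sec:fluct}
\begin{lemma}\label{lem:fluct}
We have $V>0$. If $\operatorname{dist}(\lambda_T,\mathcal K)\to0$ and $0\le\kappa_T=O(T^{-1/2})$, then
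\begin{equation}\label{eq:same}
S_T(\lambda_T,\kappa_T)=T\Lambda(\lambda_T,\kappa_T)+G_T+o_P(\sqrt T).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rate}, it suffices for \eqref{eq:same} to show that $S_T(\lambda_T,\kappa_T)-S_T(\lambda_*)$ has variance $o(T)$. Passing to subsequences, we may assume that $\lambda_T\to\lambda\in\mathcal K$.

\emph{Step 1: Nearby multipliers.} By \eqref{eq:key}, the centered differences $S_I(\lambda_T,\kappa_T)-S_I(\lambda)$ satisfy Lemma~\ref{lem:clt} with $A$ independent of $T$. Fix $\ell$, and partition $[0,T]$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell$. For large $T$, the two weights differ by at most $1$ on each of them. Each block difference then has variance bounded by an absolute constant, by Lemma~\ref{lem:proj}(b). So \eqref{eq:blocks} bounds the variance of $S_T(\lambda_T,\kappa_T)-S_T(\lambda)$ by $C\lceil T/\ell\rceil$, with $C$ independent of $\ell$. This variance is therefore $o(T)$.

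\emph{Step 2: Different points of $\mathcal K$.} Let $\lambda_-,\lambda_+\in\mathcal K$ have midpoint $\lambda_0$. Put $R_\lambda=\log\sum_\theta\pi(\theta)e^{\lambda J(\theta)}L_\theta$, where $\pi$ is chosen so that $R_{\lambda_0}$ is within $1$ of $S_T(\lambda_0)$ in $L^2$. Lemma~\ref{lem:proj}(a) gives $\E_0e^{R_\lambda-S_T(\lambda)}\le1$, and convexity gives $R_{\lambda_+}+R_{\lambda_-}\ge2R_{\lambda_0}$. Since $\Lambda$ is affine on $\mathcal K$, these facts and \eqref{eq:rate} imply $\E_0R_{\lambda_\pm}=T\Lambda(\lambda_\pm)+O(1)$. Using $|y|\le2e^y-y$ for the first bound, we obtain
\begin{equation}\label{eq:affine}
\E_0|R_{\lambda_\pm}-S_T(\lambda_\pm)|=O(1),\qquad \E_0|R_{\lambda_+}+R_{\lambda_-}-2R_{\lambda_0}|=O(1).
\end{equation}
Set $\Gamma_\lambda=(R_\lambda-T\Lambda(\lambda))/\sqrt T$. At the three multipliers, $\Gamma_\lambda\Rightarrow\mathcal N(0,V(\lambda))$, and all exponential moments stay bounded by Lemma~\ref{lem:proj}(d). For the same reason, the differences in \eqref{eq:affine} are $o(\sqrt T)$ in $L^2$.

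The function $\Gamma_\lambda$ is jointly convex in $\lambda\in\mathcal K$ and in the finitely many Gaussian coordinates on which it depends. Marginals of log-concave functions are log-concave \cite{prekopa}, so $\lambda\mapsto\E_0e^{-\Gamma_\lambda}$ is log-concave on $\mathcal K$. In the limit this says $2V(\lambda_0)\ge V(\lambda_+)+V(\lambda_-)$. The parallelogram identity now gives
\[
\E_0(\Gamma_{\lambda_+}-\Gamma_{\lambda_-})^2\longrightarrow2V(\lambda_+)+2V(\lambda_-)-4V(\lambda_0)\le0 .
\]
Thus $S_T(\lambda_+)-S_T(\lambda_-)$ has variance $o(T)$, and \eqref{eq:same} follows.

\emph{Step 3: Positivity.} Suppose that $V=0$. Fix $\theta\in\Theta_\ell$, and divide $[0,T]$, $T=k\ell$, into $k$ blocks. The conditional expectations of $G_T$ given the increments in the individual blocks are orthogonal projections with orthogonal ranges in the space of centered variables. Their variances sum to at most $\Var G_T=o(k)$. So one of them, $\Delta$, has variance $o(1)$ as $k\to\infty$.

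Place $\theta$ in that block, and let $I',I''$ be the intervals to its left and right. Lemma~\ref{lem:proj}(b),(c) gives
\[
\E_0\Big[L_\theta\exp\big\{S_{I'}(\lambda_*)+\lambda_*J(\theta)+S_{I''}(\lambda_*)-S_T(\lambda_*)\big\}\Big]\le e^{2\lambda_*K}.
\]
Apply Jensen's inequality conditionally on the block, and then under $P_\theta$. With \eqref{eq:rate}, this yields
\[
\lambda_*J(\theta)\le\ell\Lambda(\lambda_*)+5\lambda_*K+\E_\theta\Delta .
\]
The last term tends to zero by the Cauchy--Schwarz inequality. As $\theta$ and $\ell$ were arbitrary, $\Lambda(\lambda_*)\ge\lambda_*d_1$. This contradicts $D>0$.
\end{proof}

\subsection{The detector's strategy}\label{sec:det}
Fix $0<\epsilon'<\epsilon$. Take $0<s<\sigma$ if $\sigma>0$, and $s=0$ otherwise. The detector alarms if
\[
S_T(\lambda_*)>T\Lambda(\lambda_*)-\sqrt{VT}\,\Phi^{-1}(\epsilon').
\]
By \eqref{eq:V}, the false alarm probability tends to $\epsilon'$. A feasible attack with $W\ge s^2T$ has $J\ge Td+qs\sqrt T-e_T$ by \eqref{eq:chance}. Markov's inequality and Lemma~\ref{lem:proj}(a) bound its miss probability by
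\[
\exp\big\{-TD-\sqrt{VT}\,\Phi^{-1}(\epsilon')-\lambda_*qs\sqrt T+\lambda_*e_T\big\}.
\]

If $s>0$, a second test handles the attacks with $W<s^2T$. By \eqref{eq:sigma}, there are $\lambda,\kappa\ge0$ and $\eta>0$ with $\lambda d-\kappa s^2-\Lambda(\lambda,\kappa)=D+3\eta$. The detector also alarms if $S_T(\lambda,\kappa)>T(\Lambda(\lambda,\kappa)+\eta)$. This adds $o(1)$ to the false alarm probability, by Lemma~\ref{lem:proj}(d) and \eqref{eq:rate}. A feasible attack with $W<s^2T$ is then missed with probability at most $e^{-T(D+2\eta)+\lambda e_T}$.

The combined test is admissible for large $T$. Letting $\epsilon'\uparrow\epsilon$ and $s\uparrow\sigma$ proves the inequality ``$\ge$'' in \eqref{eq:main}.

\subsection{Splicing attacks}\label{sec:splice}
We next show that Lagrange duality holds for the observed path itself, up to $O(\log T)$. Let $F$ be a real function on attacks of length at most $T$, equal to zero on the empty signal. Suppose that, for an integer $A\ge1$,
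\begin{equation}\label{eq:F}
|F|\le A\ \text{ on }\Theta_1,\qquad |F(\theta\theta')-F(\theta)-F(\theta')|\le A .
\end{equation}
Then $\lfloor F\rfloor$ takes values in $\mathcal Z=\mathbb Z\cap[-2AT,2AT]$. Let $Y_I(k)=S[\psi]$, where $\psi=0$ on the attacks on $I$ with $F\ge k$, and $\psi=-\infty$ elsewhere. If there is no such attack, put $Y_I(k)=-\infty$. Write $Y=Y_{[0,T]}$, and define the random convex function
\[
H(\lambda)=\max_{k\in\mathcal Z}\{Y(k)+\lambda k\}.
\]

\begin{lemma}\label{lem:splice}
Let $T\ge2$. For each fixed $\lambda\ge0$ and $a\in\R$, with $P_0$-probability at least $1-C/T$,
\begin{align}
|H(\lambda)-S[\lambda F]|&\le\lambda+C\log T,\label{eq:H}\\
Y(a-C)&\ge\inf_{\lambda'\ge0}\{H(\lambda')-\lambda'a\}-C\log T,\label{eq:dual}
\end{align}
where $C$ depends only on $A$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:proj}(b) gives $\E_0e^{Y(k)+\lambda k-S[\lambda F]}\le1$ for each $k$. Conversely, the statistic $\hat Y=\log\sum_{k\in\mathcal Z}e^{Y(k)+\lambda(k+1)}$ satisfies $\E_\theta e^{-\hat Y}\le e^{-\lambda F(\theta)}$, as one sees by keeping only $k=\lfloor F(\theta)\rfloor$. Hence $\E_0e^{S[\lambda F]-\hat Y}\le1$. Markov's inequality and a union bound prove \eqref{eq:H}.

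For $t=0,\dots,T$, define
\begin{gather*}
l_t(\theta)=\lfloor F(\theta_{[0,t]})\rfloor,\qquad r_t(\theta)=\lfloor F(\theta_{[t,T]})\rfloor,\\
B_t(l,r)=Y_{[0,t]}(l)+Y_{[t,T]}(r),\qquad y_t(\theta)=B_t(l_t(\theta),r_t(\theta)).
\end{gather*}
We claim that the following hold simultaneously with probability at least $1-C/T$.
\begin{itemize}
\item[(i)] For each $k\in\mathcal Z$ with $Y(k)>-\infty$, some $\theta\in\Theta_T$ has $F(\theta)\ge k$ and $\min_ty_t(\theta)\ge Y(k)-4\log T$.
\item[(ii)] $Y(l+r-A)\ge B_t(l,r)-4\log T$ for all $t$ and all $l,r\in\mathcal Z$.
\item[(iii)] $Y(a-8A-6)\ge Y(k)-2\log T$ for all $k\in\mathcal Z$ with $k\ge a-8A-6$.
\end{itemize}
Statements (ii) and (iii) follow from Lemma~\ref{lem:proj}(b),(c) and union bounds over $O(T^3)$ and $O(T)$ choices. For (i), choose $\pi$ supported on $\{F\ge k\}$ with $P_0(L_\pi<e^{Y(k)}/T)\le T^{-2}$. Since $\E_0[L_\theta e^{-y_t(\theta)}]\le1$, we have
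\[
\sum_\theta\pi(\theta)L_\theta\sum_{t=0}^Te^{-y_t(\theta)}\le T^3
\]
except with probability $2T^{-2}$. Outside these two exceptional events, some $\theta$ in the support has $\sum_te^{-y_t(\theta)}\le T^4e^{-Y(k)}$. A union bound over $k$ proves the claim.

Fix a path on which (i)--(iii) hold, and consider the closed set
\[
\mathcal S=\{(x,y)\in\R^2:\ x\le k\text{ and }y\le Y(k)\text{ for some }k\in\mathcal Z\}.
\]
Let $\theta,\theta'$ be given by (i) for $k,k'$. Exchanging their tails at time $t$ produces the totals
\[
n_t=l_t(\theta)+r_t(\theta'),\qquad n_t'=l_t(\theta')+r_t(\theta),
\]
and $n_t+n_t'\ge k+k'-2A-4$. The difference $n_t-n_t'$ takes opposite values at $t=0$ and $t=T$, and changes by at most $8A+4$ per step. So at some $t$ we have $|n_t-n_t'|\le4A+2$. Both totals are then at least $(k+k')/2-3A-3$. In addition,
\[
B_t(l_t(\theta),r_t(\theta'))+B_t(l_t(\theta'),r_t(\theta))=y_t(\theta)+y_t(\theta')\ge Y(k)+Y(k')-8\log T .
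\]
Apply (ii) to the larger summand. With $\mathbf e=(4A+3,\,8\log T)$, we get
\begin{equation}\label{eq:mid}
\mathbf p,\mathbf p'\in\mathcal S\quad\Longrightarrow\quad\tfrac12(\mathbf p+\mathbf p')-\mathbf e\in\mathcal S .
\end{equation}

We pass from midpoints to segments as in \cite{ng}. Let $\mathbf p_\tau=(1-\tau)\mathbf p+\tau\mathbf p'$. If $\tau\le\frac12$ and $\mathbf p_{2\tau}-2\mathbf e\in\mathcal S$, then \eqref{eq:mid}, applied to this point and $\mathbf p$, gives $\mathbf p_\tau-2\mathbf e\in\mathcal S$. The case $\tau\ge\frac12$ is symmetric. Induction over dyadic rationals and closedness give $\mathbf p_\tau-2\mathbf e\in\mathcal S$ for all $\tau\in[0,1]$.

Let $y^*$ be the infimum in \eqref{eq:dual}, which we may assume finite. By separation, $(a,y^*)$ belongs to the convex hull of $\mathcal S$. In the plane, it is therefore dominated coordinatewise by a point of a segment with endpoints in $\mathcal S$. Thus $(a,y^*)-2\mathbf e\in\mathcal S$, and (iii) gives \eqref{eq:dual}.
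\end{proof}

\subsection{The attacker's strategy}\label{sec:att}
\begin{lemma}\label{lem:attack}
Let $r,\delta>0$ and $s>\sigma$. For large $T$, there is a finitely supported $\pi_T$ whose attacks all satisfy
\begin{equation}\label{eq:feas}
J(\theta)\ge Td+r\max\big\{\sqrt{W(\theta)},\ s\sqrt T/2\big\}-C,
\end{equation}
and such that $P_0\big(\log L_{\pi_T}\ge-TD+G_T-(\lambda_*rs+4\delta)\sqrt T\big)\to1$.
\end{lemma}
\begin{proof}
Put $\kappa_T=r/(2s\sqrt T)$, $F=J-\kappa_TW$ and $a_T=Td+rs\sqrt T/2$. By \eqref{eq:JW}, condition \eqref{eq:F} holds with $A$ independent of $T$. By the arithmetic--geometric mean inequality, $F\ge a_T-C$ implies \eqref{eq:feas}. Define
\[
m_T(\lambda)=T\Lambda(\lambda,\lambda\kappa_T)-\lambda a_T,\qquad m_T^*=\inf_{\lambda\ge0}m_T(\lambda).
\]
Choose $\eta>0$ so small that $rs\,(D(d+\eta)-D)/\eta\le\lambda_*rs+\delta$. We have the two bounds
\[
\Lambda(\lambda,\kappa)\ge\lambda d-\kappa\sigma^2-D,\qquad \Lambda(\lambda,\kappa)\ge\lambda(d+\eta)-\kappa\bar v-D(d+\eta).
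\]
Average them with weights $1-p$ and $p=rs/(\eta\sqrt T)$. For large $T$ we have $\sigma^2+p\bar v\le s^2$, and so $T(d+p\eta)-T\kappa_T(\sigma^2+p\bar v)\ge a_T$. It follows that
\begin{equation}\label{eq:m}
m_T^*\ge-TD-(\lambda_*rs+\delta)\sqrt T .
\end{equation}

The convex functions $m_T/T$ converge locally uniformly to $\Lambda(\lambda)-\lambda d$, whose set of minimizers is $\mathcal K$. For large $T$, the set $\{m_T\le m_T^*+\delta\sqrt T\}$ is therefore a compact interval $I_T$ inside any given neighborhood of $\mathcal K$. At its endpoints, $m_T=m_T^*+\delta\sqrt T$. By \eqref{eq:H} and Lemma~\ref{lem:fluct},
\[
\tilde H(\lambda):=H(\lambda)-\lambda a_T=m_T(\lambda)+G_T+o_P(\sqrt T)
\]
at four deterministic points: the two endpoints of $I_T$, its midpoint, and a minimizer of $m_T$.

With probability tending to one, $\tilde H$ is larger at both endpoints than at that minimizer. By convexity, its infimum over $[0,\infty)$ is then attained in $I_T$. A convex function on an interval is bounded below by twice its midpoint value minus its larger endpoint value. Hence
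\[
\inf_{\lambda\ge0}\tilde H(\lambda)\ge m_T^*+G_T-\delta\sqrt T-o_P(\sqrt T).
\]
Together with \eqref{eq:dual} and \eqref{eq:m}, this gives
\[
Y(a_T-C)\ge-TD+G_T-(\lambda_*rs+3\delta)\sqrt T
\]
with probability tending to one. In particular, the deterministic class $\{F\ge a_T-C\}$ is nonempty. By Lemma~\ref{lem:proj}(d), it supports a $\pi_T$ for which $\log L_{\pi_T}$ is within $1$ of $Y(a_T-C)$ in $L^2$.
\end{proof}

Take $r>q$. By \eqref{eq:feas} and \eqref{eq:chance}, every attack in the support of $\pi_T$ is feasible for large $T$. For any admissible $\phi$ and any $y$,
\[
\sum_\theta\pi_T(\theta)\beta(\theta,\phi)=\E_0[L_{\pi_T}(1-\phi)]\ge e^y\big(P_0(\log L_{\pi_T}\ge y)-\epsilon\big).
\]
Choose $\epsilon<\epsilon'<1$ and $y=-TD-\sqrt{VT}\,\Phi^{-1}(\epsilon')-(\lambda_*rs+4\delta)\sqrt T$. The probability on the right is at least $\epsilon'-o(1)$. Letting $\epsilon'\downarrow\epsilon$, $r\downarrow q$, $s\downarrow\sigma$ and $\delta\downarrow0$ along a diagonal sequence proves ``$\le$'' in \eqref{eq:main}, together with the assertion about the attacker.

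It remains to show that $V\le2D$. Use Lemma~\ref{lem:attack} with $r,\delta\downarrow0$ sufficiently slowly. The resulting attacks have $J\ge Td$, so Lemma~\ref{lem:proj}(a) gives the matching bound $\log L_{\pi_T}\le-TD+G_T+O_P(1)$. Hence the functions
\[
\chi_T(y)=\Phi^{-1}\Big(P_0\big(\log L_{\pi_T}\le-TD+y\sqrt{VT}\big)\Big)
\]
satisfy $\chi_T(0)\to0$ and $\chi_T(1)\to1$. Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Since $\log L_{\pi_T}$ is a convex function of Gaussian coordinates, $\chi_T$ is concave. Thus $\chi_T(\sqrt{VT})\le(1+o(1))\sqrt{VT}$. With Markov's inequality, this gives
\[
e^{-TV/2-o(T)}\le P_0\big(\log L_{\pi_T}>T(V-D)\big)\le e^{-T(V-D)} .
\]
So $V\le2D$, and Theorem~\ref{thm:value} is proved.

\subsection{Rigidity of pure strategies}\label{sec:pure}
Weak duality and Theorem~\ref{thm:value} give $D\le\bar D$.

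\subsubsection{Sufficiency}
Assume that $j(u)\ge d$ and that \eqref{eq:support} holds. Then
\[
\E_\theta e^{-u^\top z(T)}\le\exp\{-\lambda J(\theta)+\lambda Td-T|u|^2/2+C\}.
\]
Lemma~\ref{lem:proj}(b) gives $\Lambda(\lambda)\le\lambda d-|u|^2/2$, so $D\ge|u|^2/2$. In the other direction, apply $u$ until time $T-\lceil\eta T\rceil$, and an attack of nearly maximal mean damage afterwards. This signal has $J\ge Td+\eta T(d_1-d)-O(1)$, so it is feasible for large $T$. Letting $\eta\downarrow0$ gives $\bar D\le|u|^2/2$. Thus $D=\bar D=|u|^2/2>0$.

By \eqref{eq:chance} and \eqref{eq:support}, every feasible attack has $\int u^\top\theta\,dt\ge T|u|^2-o(T)$, uniformly. The terminal test therefore attains the exponent $|u|^2/2$.

\subsubsection{Necessity of a constant bias}
Assume that $D=\bar D$. Along a sequence of horizons, choose feasible attacks $\theta$ with $\|\theta\|^2/T\to2\bar D$ and $T^{-1}\int\theta\,dt\to u$. Put
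\[
v=2\bar D-|u|^2=\lim\|\theta-u\|^2/T .
\]
We show that $v=0$. The idea is that of Imry and Ma \cite{imry}: a choice between two patterns on a window of length $\ell$ gains order $\sqrt\ell$ from the noise, at a bounded boundary cost.

Fix $\ell$. Let $\theta^\tau=\theta_{[\tau,\tau+\ell]}$, shifted to $[0,\ell]$, and let $\tau,\tau'$ be independent and uniform on the real interval $[0,T-\ell]$. The map $J=\E_0[L_\theta X_\ell]$ is bounded and $L^2$-continuous on $\Theta_\ell$. Cut $\theta$ into windows of length $\ell$, apply Assumption~\ref{as}, and average over the offset of the cuts. Since $J(\theta)\ge Td-e_T$, this gives
\begin{equation}\label{eq:window}
\E J(\theta^\tau)\ge\ell d-K-o(1).
\end{equation}
We also have $\E\|\theta^\tau\|^2\to2\ell\bar D$ and $\E\theta^\tau(t)\to u$ uniformly in $t$. Hence $\E\|\theta^\tau-\theta^{\tau'}\|^2\to2\ell v$. As the norm is at most $2M\sqrt\ell$, it follows that $\E\|\theta^\tau-\theta^{\tau'}\|\ge v\sqrt\ell/M-o(1)$.

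For fixed $\tau,\tau'$, let $N=\lambda_*J(\theta^\tau)+\log L_{\theta^\tau}$, and define $N'$ likewise. The difference $N-N'$ is normal with standard deviation $\|\theta^\tau-\theta^{\tau'}\|$. The uniform mixture of the two windows shows that
\[
\Lambda_\ell(\lambda_*)\ge\E_0\max\{N,N'\}-\log2\ge\tfrac12\E_0(N+N')+\frac{\|\theta^\tau-\theta^{\tau'}\|}{\sqrt{2\pi}}-\log2 .
\]
Average over $\tau,\tau'$, let $T\to\infty$, and use $\Lambda_\ell(\lambda_*)\le\ell(\lambda_*d-D)+\lambda_*K$. We obtain
\[
\ell(\bar D-D)\ge\frac{v\sqrt\ell}{M\sqrt{2\pi}}-2\lambda_*K-\log2\qquad\text{for every }\ell .
\]
Therefore $v=0$. It follows that $u\in U$ and $D=|u|^2/2$. By \eqref{eq:window} and continuity, $J(u_{[0,\ell]})\ge\ell d-K$ for every $\ell$. In particular, $j(u)\ge d$.

\subsubsection{Necessity of the inequality}
Continue with this $u$, and fix any $\theta\in\Theta_\ell$. On each of $k$ consecutive blocks, independently use $\theta$ with probability $p$ and the constant $u$ otherwise. A signal with $i$ copies of $\theta$ has at most $i+1$ runs of $u$ and $2i$ junctions. Its mean damage is thus at least
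\[
k\ell d-K+i\,(J(\theta)-\ell d-3K).
\]
Put $\omega=\exp\{\lambda_*(J(\theta)-\ell d-3K)\}$. Use this mixture to bound $\Lambda_{k\ell}(\lambda_*)$, divide by $k$, and let $k\to\infty$:
\[
\ell\Lambda(\lambda_*)\ge\lambda_*\ell d-\ell|u|^2/2+\E_0\log\big(1-p+p\omega L_\theta/L_u\big).
\]
The first two terms on the right already sum to the left side, so the expectation is nonpositive. Dividing by $p$ and letting $p\downarrow0$ gives $\omega\,\E_0[L_\theta/L_u]\le1$. Since $\E_0[L_\theta/L_u]=\exp\{-\int u^\top(\theta-u)\,dt\}$, this is \eqref{eq:support} with $\lambda=\lambda_*$ and $C=3\lambda_*K$.

\subsubsection{The number of signals}
If $D<\bar D$, then $\underline p_T<p_T^*$ for all large $T$, which excludes a pure saddle point. Given $N$ feasible attacks, run their Neyman--Pearson tests at level $\epsilon/N$, and alarm if any of them does. This test is admissible. It misses $\theta$ with probability at most $\Phi(\sqrt{2\log(N/\epsilon)}-\|\theta\|)$, where $\|\theta\|\ge\sqrt{2T\bar D}-o(\sqrt T)$. A miss probability of $e^{-TD-o(T)}$ therefore requires
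\[
\sqrt{\log N}\ge\sqrt T\big(\sqrt{\bar D}-\sqrt D-o(1)\big).
\]
This completes the proof of Theorem~\ref{thm:rigid}.

\section{Discussion}
\subsection{A phase transition in a heading model}
Let $x$ be a regulated heading error, with $dx=-x\,dt+dz$ and $x_0=0$. Let $X_T=\int_0^T\sin x\,dt$ be the cross-track displacement, and take $U=[-M,M]$ with $0<M\le\pi/2$. The mean heading $y$ solves $\dot y=-y+\theta$ and stays in $[-M,M]$. Uniformly in $\theta$,
\[
J(\theta)=e^{-1/4}\int_0^T\sin y\,dt+O(1),\qquad \int_0^T\theta\,dt=\int_0^Ty\,dt+O(1),\qquad \|\theta\|^2\ge\|y\|^2 .
\]
Thus $d_0=0$ and $d_1=e^{-1/4}\sin M$. Write $d=e^{-1/4}\sin u_d$ with $0<u_d<M$. Since $t\mapsto\sin\sqrt t$ is concave and increasing on $[0,M^2]$, we have $\bar D=u_d^2/2$. So the constant bias has the least energy rate at every threshold.

Condition \eqref{eq:support} is equivalent here to
\[
\lambda e^{-1/4}(\sin y-\sin u_d)\le u(y-u)\qquad\text{for all }|y|\le M .
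\]
Necessity follows from constant attacks, and sufficiency from integration. The requirement $j(u)\ge d$ and the choice $y=u_d$ force $u=u_d$. The condition then says that the tangent to the sine at $u_d$ lies above it on $[-M,M]$. The sine is convex on $[-M,0]$ and concave on $[0,M]$, so only $y=-M$ needs checking. Therefore
\[
D(d)=\bar D(d)\quad\Longleftrightarrow\quad\sin M+\sin u_d\ge(M+u_d)\cos u_d .
\]
The difference of the two sides increases in $u_d$ and changes sign once. For $M=\pi/2$, the transition occurs at $d/d_1\approx0.69$. Below this threshold, a suitably randomized attack is exponentially more covert than the constant bias.

\subsection{Linear vehicles with quadratic damage}
Let $dx=\mathsf Ax\,dt+\mathsf B\,dz$ with $x_0=0$ and $\mathsf A$ Hurwitz. Let $X_T=\int_0^T|\mathsf Cx|^2dt$, and let $U$ be the ball of radius $M$. Assume that $\mathcal G(\omega)=\mathsf C(i\omega-\mathsf A)^{-1}\mathsf B$ is not identically zero. The next computation pairs a Gaussian prior with a quadratic statistic, as is classical in signal detection \cite{ingster}.

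\begin{proposition}
Put $\zeta(r)=r/(1-r)+\log(1-r)$. If $0\le2\lambda\|\mathcal G\|_\infty^2<1$, then
\[
\lim_{M\to\infty}\Lambda(\lambda)=\lambda d_0+\frac1{4\pi}\int_{\R}\operatorname{tr}\zeta\big(2\lambda\,\mathcal G(\omega)^*\mathcal G(\omega)\big)\,d\omega .
\]
\end{proposition}
\begin{proof}
On $L^2[0,T]$, $Q(\theta)=J(\theta)-J(0)$ is a nonnegative trace-class quadratic form. Let $(h_i,f_i)$ be its eigenpairs, $r_i=2\lambda h_i<1$, and
\[
Z=\prod_i\sqrt{1-r_i}\,\exp\Big\{\frac{r_i}{2(1-r_i)}\Big(\int f_i^\top dz\Big)^2\Big\}.
\]
Gaussian integration gives
\[
\E_\theta Z^{-1}=e^{-\lambda Q(\theta)},\qquad Z=\int e^{\lambda Q(\theta)}L_\theta\,\pi(d\theta),\qquad \E_0\log Z=\tfrac12\sum_i\zeta(r_i),
\]
where $\pi$ has independent $\mathcal N(0,r_i/(1-r_i)^2)$ coordinates. The form $Q$ differs from the truncated convolution operator with symbol $\mathcal G^*\mathcal G$ by an operator of bounded rank and norm. So Szeg\H{o}'s eigenvalue distribution theorem \cite{gs} shows that $T^{-1}\E_0\log Z$ converges to the integral term above. Lemma~\ref{lem:proj}(b) now gives the upper bound for every $M$.

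For the lower bound, fix $T$. Replace $\pi$ by the empirical law of $\pm\theta_1,\dots,\pm\theta_N$, with $\theta_i$ drawn independently from $\pi$. The resulting $Z_N$ tends to $Z$ almost surely, and $\log Z_N\ge-\frac1{2N}\sum_i\|\theta_i\|^2$. By Fatou's lemma, some realization has $\E_0\log Z_N>\E_0\log Z-1$. By $L^2$ approximation, its signals can be taken bounded, and hence $U$-valued for large $M$.

Concatenate $k$ independent draws from this law. The value of $Q$ on the concatenation is at least the sum of the block values plus bilinear cross terms. Apply Jensen's inequality to the cross terms, under the product of the normalized block weights $e^{\lambda Q}L_\theta/(2NZ_N)$. Their $P_0$-mean is zero by symmetry and independence. Letting $k\to\infty$ gives $\Lambda(\lambda)\ge\lambda d_0+(\E_0\log Z-1)/T$ for large $M$. Finally let $T\to\infty$.
\end{proof}

For $dx=-x\,dt+dz$ and $h=x^2$, we have $d_0=\frac12$. Writing $2\lambda=1-r^2$ with $0<r<1$, the integral term equals $(1-r)^2/(4r)$. Its Legendre transform gives
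\[
d-d_0=\frac{1-r^2}{4r^3},\qquad \lim_{M\to\infty}D(d)=\frac{(1-r^2)^2}{8r^3}-\frac{(1-r)^2}{4r}.
\]
As $d\downarrow d_0$, this exponent is $(1+o(1))(d-d_0)^2$. In contrast, $Q(\theta)\le\|\theta\|^2$ implies $\bar D(d)\ge(d-d_0)/2$. The relative entropy of individual attacks thus overstates the detection exponent by an unbounded factor.

\section{Future work}
Our proofs require open-loop attacks of bounded amplitude, and a detector that observes the attacked channel. With output measurements the blocks are dependent, so \eqref{eq:key} would have to be combined with filter stability. We have not determined the order of the remainder in \eqref{eq:main}. For computation, \eqref{eq:rate} and \eqref{eq:V} bound the errors of finite-horizon approximations to $\Lambda(\lambda)$ and $V(\lambda)$. We have no such bound for $\sigma$, and efficient algorithms for the finite-horizon programs remain to be developed.

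\end{document}
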